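# Random Bilinear Equations with Independent Gaussian Data: The Sharp Threshold for Spurious Least-Squares Minima

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two real vectors $h$ and $x$, of lengths $L\ge P$, are to be recovered from $M$ noiseless products $y_m=\langle a_m,h\rangle\langle b_m,x\rangle$, where all $a_m$ and $b_m$ are independent standard Gaussian vectors. For every aspect ratio, we determine up to a factor $1+o(1)$ the number $M_c$ of measurements beyond which the least-squares cost has, with high probability, no spurious local minima. Its order is $L+(LP^2)^{1/3}\log L$. For $P=L$ the threshold is $\frac14L\log L$, so no constant multiple of $L+P$ suffices. For $P=o(L/\log^{3/2}L)$ it is $L$, the counting bound. Above the threshold, gradient flow recovers $hx^\top$ from almost every starting point. Between $(1+\varepsilon)(L+P)$ and $(1-\varepsilon)M_c$, we construct a spurious minimum by reversing the signs of both factors of a single measurement.**

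***Index Terms*—Bilinear equations, rank-one measurements, non-convex optimization, spurious local minima, phase transition.**

## I. Introduction

Consider the equations

$$y_m=\langle a_m,h\rangle\langle b_m,x\rangle,\qquad m=1,\dots,M\tag{1}$$

in the fixed nonzero unknowns $h\in\mathbb R^L$ and $x\in\mathbb R^P$, where $L\ge P\ge2$. Throughout, the vectors $a_m$ and $b_m$ are mutually independent and standard Gaussian. Such systems model blind deconvolution and self-calibration, and at best they determine $hx^\top$.

Marques, Mateos and Eldar [1] proposed SIGIBE, which solves (1) by gradient descent on the least-squares cost from a spectral initial guess. Their experiments suggest that $M$ of order $L+P$ is enough, and that random starting points also work well. They left guarantees open. We ask how small $M$ can be before the cost itself contains traps.

**Relation to prior work.** Convex lifting solves (1) with $M\ge C(L+P)$ [2]. Randomly initialized alternating minimization has been analyzed with fresh samples at every step [3]. The closest result is due to McRae [4], who proves a benign landscape for sub-Gaussian rank-one measurements. In our setting it requires $M\ge C(L+P)\log(L+P)$. We know of no earlier lower bound beyond counting.

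For phase retrieval in dimension $n$, the landscape is benign with $Cn\log^3n$ measurements [5], and even with $Cn\log n$ [6]. Liu, Wang and Wu [7] showed that one extreme measurement destroys one-point convexity when there are $o(n\log n)$ measurements, although this does not produce a local minimum. Their ideas of separating measurements by size, and of perturbing along an extreme one, are used below. The approximation in Lemma 3 is known in expectation [8]. We derive the tail bound we need from Gordon's inequality [9].

**Contributions.** For independent Gaussian data, we find the sharp threshold at all aspect ratios (Section II). The logarithm in [4] is necessary when $P\asymp L$. When $P=o(L)$, that bound is too large by an unbounded factor. Once $P=o(L/\log^{3/2}L)$, the unmodified cost is benign with $(1+\varepsilon)(L+P)$ measurements. This dependence on the two lengths has no counterpart in phase retrieval. Sections III and IV prove the upper bound for growing and bounded $M/L$, respectively. Section V constructs the spurious minima.

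*Notation:* Products and powers of vectors in $\mathbb R^M$ are entrywise. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|p\|_I$ for the norm of $p$ restricted to an index set $I$, and $A_I$ for a row submatrix. The constants $c,C$, and those hidden in $\lesssim$, may depend on $\varepsilon$. Limits are taken as $L\to\infty$, and "w.h.p." means with probability tending to one.

## II. Problem Formulation and Main Result

Let $A$ and $B$ have rows $a_m^\top$ and $b_m^\top$. The cost minimized in [1] is

$$f(u,v)=\frac1{2M}\|(Au)(Bv)-y\|^2.\tag{2}$$

A point is *second-order critical* if $\nabla f=0$ and $\nabla^2f\succeq0$ there.

### A. The threshold

Define

$$M_\star=\frac{(LP)^{2/3}\log L}{2\,(L^{1/3}+P^{1/3})}.\tag{3}$$

For $0<\gamma<1$, let $\nu(\gamma)$ solve $\mathbb E[\nu g^2/(1+\nu g^2)]=\gamma$, where $g\sim\mathcal N(0,1)$. This function increases from $0$ to $\infty$. It satisfies $\nu(\gamma)\ge\gamma$, with $\nu(\gamma)\sim\gamma$ as $\gamma\to0$. Let $M_c$ be the unique real solution $M>L$ of

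$$L\,(M-L)^2=\nu(L/M)\,M_\star^3.\tag{4}$$

**Theorem 1** *Fix $\varepsilon\in(0,1)$. In the independent Gaussian model (1), let $L\to\infty$ with $2\le P\le L$.*

*(a) If $M\ge(1+\varepsilon)M_c$, then w.h.p. every second-order critical point of $f$ satisfies $uv^\top=hx^\top$.*

*(b) If $(1+\varepsilon)(L+P)\le M\le(1-\varepsilon)M_c$, then w.h.p. $f$ has a local minimizer at which $f>0$.*

**Corollary 1** *In case (a), w.h.p. the gradient flow of $f$ converges to a factorization of $hx^\top$ from Lebesgue-almost every starting point.*

*Proof:* For nonzero $u,v$, the vectors $Au$ and $Bv$ have at most $L-1$ and $P-1$ zero entries. Since $M\ge L+P$ for large $L$, the product $\|u\|\|v\|$ is bounded on sublevel sets of $f$. The flow conserves $\|u\|^2-\|v\|^2$, so its trajectories are bounded. They converge by Łojasiewicz's theorem [10]. By the stable manifold theorem, applied to the time-one map as in [11], almost none converge to a point where the Hessian has a negative eigenvalue. ■

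### B. Special cases

Equation (4) gives $M_c\asymp L+(LP^2)^{1/3}\log L$, with three regimes.

1. If $P\gg L/\log^{3/2}L$, then $M_c\sim M_\star$. For $P=L$ this is $\frac14L\log L$.
2. If $P\asymp L/\log^{3/2}L$, then $M_c/L$ stays bounded away from $1$ and $\infty$.
3. If $P\ll L/\log^{3/2}L$, then $M_c\sim L$. Part (b) is then vacuous. Part (a) is still optimal, because fewer than $L$ equations do not determine $h$ even when $x$ is known.

**Remark 1** In the first regime, the spectral step of [1, Algorithm 1] becomes unnecessary before it becomes informative. It uses the top singular vectors of $Y_{NS}=M^{-1}\sum_my_ma_mb_m^\top$. Suppose $L\ll M\le(1-\varepsilon)\sqrt{LP}\log L$. Second moments give $Y_{NS}x=h\|x\|^2+o(1)$ and $Y_{NS}^\top h=x\|h\|^2+o(1)$; take both signals to have unit norm. The largest $|y_m|$ is $(1+o(1))\log L$. Testing $Y_{NS}$ on the parts of that $a_m$ and $b_m$ orthogonal to $h$ and $x$ gives $\|Y_{NS}\|\ge(1-\varepsilon)^{-1}-o(1)$. The top singular vectors are therefore asymptotically orthogonal to $h$ and $x$. Yet $\sqrt{LP}\log L\ge4M_\star$.

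### C. Preliminaries

By rotation and scaling, take $h$ and $x$ to be first coordinate vectors. Write $A=[z,\bar A]$ and $B=[w,\bar B]$, so that $y=zw$. For $u=(\alpha,\delta)$ with $\alpha\in\mathbb R$, put

$$q=Bv,\quad t=\bar A\delta,\quad d=\alpha v-x,\quad s=Bd,\quad e=zs,\quad r=e+qt.\tag{5}$$

Then $r$ is the residual in (2). We also write $d=(d_1,\bar d)$.

At a critical point, $\delta$ minimizes $\|e+q\bar A\delta\|$. Differentiating along $(u,0)$ and $(0,x)$ gives

$$\langle r,y\rangle=-\|r\|^2,\qquad\alpha\|r\|^2=\langle r,wt\rangle.\tag{6}$$

In particular $\|r\|\le\|y\|$. At a second-order critical point, the direction $(\tau h,x)$ gives

$$\|\tau zq+\alpha y+wt\|^2\ge2\tau\|r\|^2\quad\text{for all }\tau.\tag{7}$$

This excludes $v=0$. Rescaling $(u,v)$ to $(\tau u,v/\tau)$ preserves $d$, $r$ and second-order criticality.

It suffices to treat subsequences on which $\gamma:=L/M$ and $M_\star/L$ have limits, the latter possibly infinite. Set

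$$\ell=\log(1/\gamma),\qquad j_0=\lceil8\ell\rceil,\qquad K=\lceil8\ell+40\log\log L\rceil,$$
$$\rho=z^2+w^2,\qquad S_j=\{m:\rho_m>j\},\qquad R^2=2\log M+2\log\log M.$$

We use four facts, and work on the high-probability events they provide.

**(F1)** We have $\max_m\rho_m\le R^2$ and $\|A\|,\|B\|,\|y\|\le3\sqrt M$. By Markov's inequality,

$$\sum_{m\in S_j}(1+\rho_m)^3\le M\exp(-j/3)$$

for $j=K$. When $\gamma\to0$, this holds for all integers $j\ge j_0$.

**(F2)** For a fixed matrix $D$ and a standard Gaussian matrix $\Gamma$ with $n$ columns, $\|D\Gamma\|\le\|D\|_F+\|D\|(\sqrt n+\tau)$ with probability at least $1-\exp(-\tau^2/2)$. The extreme singular values of $\Gamma$ obey the usual Gaussian bounds [12].

Put $\Delta(k)=C\sqrt{k(1+\log(M/k))}$. By a union bound, every row set $T$ satisfies $\|B_T\|\le\sqrt P+\Delta(|T|)$, and the singular values of $\bar A_T$ lie within $\Delta(|T|)$ of $\sqrt L$. In case (a) we have $PR^2\lesssim M$, so

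$$\|zBd\|\lesssim\sqrt M\|d\|\quad\text{for all }d.\tag{8}$$

**(F3)** A family of functions that are rational of bounded degree in $n$ parameters has VC-subgraph dimension $O(n)$. So do indicators of inequalities between such functions [13]. Given an envelope with bounded second moment, the largest deviation of an empirical mean from its expectation has mean $O(\sqrt{n/M})$ [14, Thm. 2.14.1].

**(F4)** The pairs $(v,d)$ with $\frac12\le\|v\|\le2$ and $\|d\|=1$ have a net of size $\exp(CPK)$, depending only on $B$. Its mesh is $\exp(-K)$ in the norm $\|v\|+\|Bv\|_\infty+\|d\|$.

To see (F4), note that $\|b_m\|\lesssim\sqrt{P\log M}$. Concentration on the ball then shows that the convex body $\{v:\|v\|\le1,\ \|Bv\|_\infty\le C\log M\}$ has at least half the volume of the unit ball. Apply the volumetric packing bound with this body, and use $\log\log M\le K$.

## III. The Landscape for Growing Oversampling

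Here we prove Theorem 1(a) when $\gamma\to0$. In this case $M\ge(1+\varepsilon/2)M_\star$ for large $L$. Put $Q=\max\{P,L/\log^2L\}$ and

$$\theta=\frac{L^{1/3}}{L^{1/3}+Q^{1/3}},\qquad\lambda=1-\theta,\qquad\kappa=\frac{\lambda^2L}{2\theta}=\frac{\theta^2Q}{2\lambda}.\tag{9}$$

We will combine the stationarity conditions for $u$ and $v$ with the weights $\theta\ge\frac12$ and $\lambda$.

If $Q=P$, then $\kappa\log L=M_\star$. Otherwise $\kappa\log L=o(L)$. In both cases

$$M\ge(1+\varepsilon/3)\,\kappa\log M.\tag{10}$$

Consequently $Q\log M\lesssim\lambda M$ and $\gamma\lambda^2\lesssim1/\log L$. Also $Q\lesssim\gamma\lambda^3M$ and $\lambda\gtrsim\log^{-2/3}L$. Since $\gamma\lambda\lesssim\sqrt{\gamma/\log L}\lesssim\exp(-K/80)$,

$$(\gamma\lambda)^cK^C\to0\quad\text{for all fixed }c,C>0.\tag{11}$$

We use these relations, together with $\ell\le K$, to absorb logarithmic factors.

### A. Response of the long factor

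The difficulty is that $\|\mathrm{diag}(w)\bar A\|^2$ may far exceed $M$. We must therefore show that the optimal $t$ does not concentrate where $w$ is large. Three estimates prepare for this.

First, (F3) applies to the distribution functions of $a_m^\top Zb_m$ over matrices $Z$ of rank at most two. Their fourth moments are at most $9\|Z\|_F^4$, and $|S_{j_0}|=o(M)$. Truncation gives, uniformly in such $Z$,

$$\sum_{m\notin S_{j_0}}(a_m^\top Zb_m)^2\ge(1-o(1))M\|Z\|_F^2.\tag{12}$$

Second, (F1), (F2) and (11) give

$$\|(1+\rho)Bd\|_{S_{j_0}\setminus S_K}\lesssim(\gamma\sqrt M+K\sqrt Q)\|d\|\lesssim\gamma^{1/4}\sqrt M\|d\|.\tag{13}$$

Third, let $\|v\|\le2$ and $T=\{m:|q_m|>4\ell\}$. Applying (F2) to the $\lfloor L/\ell^2\rfloor+1$ largest entries of $q$ shows that $|T|\le L/\ell^2$. Also $|S_{j_0}|\le L/\ell^2$. Thus the rows of $\bar A$ in $T\cup S_{j_0}$ form a matrix whose singular values are all $(1+o(1))\sqrt L$.

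For $j\ge j_0$ and any $\xi\in\mathbb R^M$, we can therefore solve $\bar A\delta=\xi$ on $S_j$ and $\bar A\delta=0$ on $T\setminus S_j$, with $\|\delta\|\lesssim\|\xi\|_{S_j}/\sqrt L$. This *interpolant* satisfies

$$\|q\bar A\delta\|_{S_j^c}\lesssim\ell\gamma^{-1/2}\|\xi\|_{S_j}.\tag{14}$$

Now let $v$ and $d$ be arbitrary, with $q=Bv$ and $e=zBd$. Let $\delta_j$ minimize $\|e+q\bar A\delta\|_{S_j^c}$, and put $t^{(j)}=\bar A\delta_j$. We allow $j=\infty$, with $S_\infty=\emptyset$.

**Lemma 1** *W.h.p. the following hold for all $\frac12\le\|v\|\le2$, all $d$ and $\xi$, all integers $j_0\le j\le K$, and $i\in\{K,\infty\}$:*

*(i) $\sqrt M\|\delta_j\|+\|qt^{(j)}\|_{S_j^c}\lesssim\gamma^{1/4}\sqrt M\|d\|$;*

*(ii) $\|t^{(j)}\|_{S_j}^2\lesssim\sqrt\gamma\,(M\exp(-j/3)+QK)\|d\|^2$;*

*(iii) $\sqrt L\|\delta_i-\delta_j\|+\|t^{(i)}\|_{S_j}\lesssim\ell(\|t^{(j)}\|_{S_j}+\|\xi\|_{S_j})+\sqrt\gamma\,\|e+q\xi\|_{S_j\setminus S_i}$;*

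*(iv) $\|qr\|_{S_K}\lesssim\ell\gamma^{-1/2}\|r\|$, where $r=e+qt^{(\infty)}$.*

*Proof:* Condition on $(z,B)$, fix a pair in the net (F4), and write $I=S_j^c$. The normal equations give

$$\|qt^{(j)}\|_I^2\le\|e\|_{I\cap T}\|qt^{(j)}\|_I+\|\bar A^\top(qe\mathbf 1_{I\setminus T})\|\,\|\delta_j\|.$$

By (F2) and (13), $\|e\|_{I\cap T}\lesssim\sqrt{j_0L}+\gamma^{1/4}\sqrt M\lesssim\gamma^{1/4}\sqrt M$.

The vector $\bar A^\top(qe\mathbf 1_{I\setminus T})$ is Gaussian. For any fixed $C'$, except with probability $\exp(-C'QK)$, its norm is

$$\lesssim\ell\sqrt M(\sqrt L+\sqrt{QK})\lesssim\gamma^{1/4}M.$$

Since $\sqrt M\|\delta_j\|\lesssim\|qt^{(j)}\|_I$ by (12), claim (i) follows at this pair.

Next, $\delta_j$ is independent of $\bar A_{S_j}$. With the same failure probability, $\|t^{(j)}\|_{S_j}^2\lesssim\|\delta_j\|^2(|S_j|+QK)$, which gives (ii). Take a union bound over $j$ and the net.

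Moving to a neighboring pair changes the least-squares matrix and right-hand side by $O(\exp(-K)\sqrt M)$. The smallest singular values are $\gtrsim\sqrt M$. The perturbation bounds for pseudoinverses and range projections [15] show that $\sqrt M\delta_j$ and $(qt^{(j)})_I$ change by $O(\exp(-K)\sqrt M)$. This is absorbed in (i) and (ii). Linearity covers all $d$.

For (iii), the objective defining $\delta_i$ equals a constant plus

$$\|q\bar A(\delta-\delta_j)\|_{S_j^c}^2+\|e+q\bar A\delta\|_{S_j\setminus S_i}^2.$$

Compare $\delta_i$ with $\delta_j$ plus the interpolant of $\xi-t^{(j)}$. Then use (12), (14) and $\|\bar A_{S_j}\|\lesssim\sqrt L$.

For (iv), test the normal equations $\bar A^\top(qr)=0$ against the interpolant of $qr$ on $S_K$, and apply (14). ■

We pass from level sets to weights through the elementary bound

$$\|wp\|_{S_K^c}^2\le j_0\|p\|^2+\sum_{j=j_0}^{K-1}\|p\|_{S_j}^2,\qquad p\in\mathbb R^M.\tag{15}$$

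### B. Localization

**Lemma 2** *Every second-order critical point has $\|d\|\lesssim\gamma^{1/18}$.*

*Proof:* Normalize $\|v\|=1$. Since $\|r\|\le\|y\|$, (12) shows that $\alpha$ and $d$ are bounded. Here $\delta=\delta_\infty$. Apply Lemma 1 with $\xi=-\alpha z$, for which $e+q\xi=-y$. We obtain

$$L\|\delta-\delta_j\|^2+\|t\|_{S_j}^2\lesssim\ell^2\big(M\exp(-j/3)+\sqrt\gamma\,QK\big).$$

Taking $j=j_0$ gives $\|\delta\|^2\lesssim\gamma^{2/5}$. By (15) and (11),

$$\begin{aligned}\|wt\|^2&\lesssim\ell\gamma^{2/5}M+\ell^2(\gamma^{8/3}M+\sqrt\gamma\,QK^2)+\ell^2R^2\big(M\exp(-K/3)+\sqrt\gamma\,QK\big)\\&\lesssim\gamma^{1/3}M.\end{aligned}$$

Optimizing $\tau$ in (7) and using (8) gives $\|r\|^2\lesssim|\alpha|M+\sqrt M\|wt\|$. By (6), $|\alpha|\|r\|\le\|wt\|$. Hence $\|r\|^3\lesssim M\|wt\|$, so $\|r\|\lesssim\gamma^{1/18}\sqrt M$. Apply (12) to $uv^\top-hx^\top$, whose first row is $d^\top$. ■

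### C. Exact recovery

By Lemma 2, we may rescale a second-order critical point so that $\alpha=1$. Then $q=w+s$ and $\|r\|\le\|e\|\lesssim\sqrt M\|d\|$. Write $S=S_K$, $I=S^c$, and

$$t^\circ=t^{(K)},\quad r^\circ=e+qt^\circ,\quad\delta'=\delta-\delta_K,\quad t'=\bar A\delta',\quad W=\theta\|\delta'\|^2+\lambda\|d\|^2.$$

By the normal equations and (6), the entries of

$$E=\theta\,rqt'+\lambda\,r(r-wt)$$

sum to zero. We show that their sum is at least $cMW$.

*Measurements in $I$.* On $I$, the vector $r^\circ$ is orthogonal to $qt'$. Also $r-wt=r^\circ+st'-wt^\circ$. Hence

$$\sum_IE_m=\theta\|qt'\|_I^2+\lambda\|r^\circ\|_I^2+\lambda\langle r,st'\rangle_I-\lambda\langle r,wt^\circ\rangle_I.$$

By (12) and Lemma 1(i), the first two terms total at least $(1-o(1))MW$.

For the last term, apply (15) and Lemma 1 with $i=K$ and $\xi=0$. Bounding $\sum_j\|e\|^2_{S_j\setminus S_K}$ by (13), we get

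$$\|wt^\circ\|_I^2\lesssim\ell^2\sqrt\gamma\,(M+QK^2)\|d\|^2=o(M)\|d\|^2.$$

Thus the last term is $o(M)W$.

For the third term, let $N=\{m\in I:|s_m|>\gamma^{1/40}\}$. The indices outside $N$ contribute $o(M)W$ by Cauchy–Schwarz. On $N$ we complete a square:

$$rst'=r(r-r^\circ-wt')\ge-\tfrac14(r^\circ+wt')^2.$$

Lemma 2 gives $|N|\lesssim\gamma^{1/20}M$. By (F2), $j_0(\|\bar A_N\|^2+\|B_N\|^2)=o(M)$. Together with (13) and Lemma 1(i), this yields $\|r^\circ\|_N^2=o(M)\|d\|^2$. Splitting $N$ at $S_{j_0}$ and using (11) also gives

$$\lambda\|wt'\|_N^2\lesssim(o(M)+\lambda KL)\|\delta'\|^2=o(M)\|\delta'\|^2.$$

Altogether,

$$\sum_IE_m\ge(1-o(1))MW.\tag{16}$$

*Measurements in $S$.* Since $qt'=r-e-qt^\circ$ and $\theta+\lambda=1$,

$$E=r^2-r(\theta e+\lambda wt)-\theta rqt^\circ\ge-\tfrac14(\theta e+\lambda wt)^2-|rqt^\circ|.\tag{17}$$

We have $|S|\le M\exp(-K/3)=o(Q)$, so Lemma 1(ii) gives $\|t^\circ\|_S^2\lesssim\sqrt\gamma\,QK\|d\|^2$. By Lemma 1(iv) and (11),

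$$\|qr\|_S\|t^\circ\|_S\lesssim\ell\gamma^{1/4}\lambda^{3/2}\sqrt K\,M\|d\|^2=o(M)W.$$

Now decompose

$$\theta e+\lambda wt=(\theta z\bar B\bar d+\lambda w\bar A\delta')+\theta d_1y+\lambda wt^\circ.$$

The last two vectors have squared norm $o(M)W$ on $S$. Indeed, $\|y\|_S^2=o(\lambda M)$ and $\lambda^2R^2\|t^\circ\|_S^2\lesssim\lambda^3\sqrt\gamma\,KM\|d\|^2$.

On $S$, the vector in parentheses is the image of $(\sqrt\theta\,\delta',\sqrt\lambda\,\bar d)$ under

$$Z=\big[\lambda\theta^{-1/2}\mathrm{diag}(w_S)\bar A_S,\ \ \theta\lambda^{-1/2}\mathrm{diag}(z_S)\bar B_S\big].$$

By (F2), $\|\bar A_S\|^2\le(1+o(1))L$ and $\|\bar B_S\|^2\le(1+o(1))Q$. The weights (9) therefore give

$$ZZ^\top\preceq(2+o(1))\kappa\,\mathrm{diag}(\rho_S),\qquad\|Z\|^2\le(4+o(1))\kappa\log M.$$

Combining this with (16) and (17),

$$0\ge(M-\kappa\log M-o(M))\,W.$$

By (10), $W=0$. Thus $d=0$, which forces $\delta_K=0$ and then $\delta=0$. ■

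## IV. The Landscape for Bounded Oversampling

Now let $\gamma$ tend to a limit in $(0,1)$, and write $\nu=\nu(\gamma)$. The hypothesis of (a) forces $P\lesssim L/\log^{3/2}L$. Hence $M_\star^3/L\sim(PR^3/8)^2$, and (4) gives

$$M-L\ge(1+\varepsilon/2)\sqrt\nu\,PR^3/8.\tag{18}$$

The response of the long factor is no longer small, so we eliminate it accurately. Define

$$V(v,e)=\min_\delta\|e+q\bar A\delta\|^2,\qquad\bar V(v,e)=\sum_m\frac{e_m^2}{1+\nu_vq_m^2},\qquad\nu_v=\frac\nu{\|v\|^2}.$$

For $\|v\|\ge\frac12$, we have w.h.p.

$$\|q\bar A\delta\|\gtrsim\sqrt M\|\delta\|.\tag{19}$$

Indeed, by (F3), all but a small fraction of the entries of $q$ are bounded away from zero. By a union bound, deleting any sufficiently small fraction of the rows leaves the least singular value of $\bar A$ above $c\sqrt M$.

### A. Eliminating the long factor

**Lemma 3** *Let $\mathcal E$ be a uniformly random $n$-dimensional subspace of $\mathbb R^M$. Fix $e$, a vector $q$ with nonzero entries, and $b>0$, $0<\eta<1$. If $\sum_mbq_m^2/(1+bq_m^2)\ge n+\eta M$, then with probability at least $1-C\exp(-c\eta^2M)$,*

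$$\mathrm{dist}^2(e,q\mathcal E)\ge\sum_m\frac{e_m^2}{1+bq_m^2}-\eta\|e\|^2.$$

*If that sum is instead at most $n-\eta M$, the reverse inequality holds with $+\eta\|e\|^2$.*

*Proof:* Rescale $q$ so that $b=1$. Let $\mathcal E$ be the range of a standard Gaussian matrix $\Gamma$. The squared distance equals

$$\min_\delta\max_p\ 2\langle p,e+q\Gamma\delta\rangle-\|p\|^2.$$

Gordon's inequality [9] compares this with the problem in which $\langle qp,\Gamma\delta\rangle$ is replaced by $\|\delta\|\langle g,qp\rangle+\|qp\|\langle g',\delta\rangle$, for independent standard Gaussian vectors $g,g'$. The probability that the original value lies below a given level is at most twice the corresponding probability for the new value. We apply it on compact balls and let their radii grow.

Put $\sigma=\|\delta\|$ and use $2\|qp\|\langle g',\delta\rangle\ge-\|qp\|^2-\sigma^2\|g'\|^2$. Maximizing over $p$, the new value is at least

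$$\inf_{\sigma\ge0}\ \sum_m\frac{(e_m+\sigma q_mg_m)^2}{1+q_m^2}-\sigma^2\|g'\|^2.$$

With the stated probability, the coefficient of $\sigma^2$ is at least $\eta M/2$, and that of $\sigma$ has magnitude at most $\eta\sqrt M\|e\|$. This proves the first claim. For the second, apply the first to $(q\mathcal E)^\perp=q^{-1}\mathcal E^\perp$, with $1/b$ in place of $b$. ■

We choose a precision $\eta$ and a direction $\tilde x$ as follows.

- If $P\le L/\log^5L$, take $\eta=\log^{-2}L$ and $\tilde x=x$.
- Otherwise, take $\eta=\log^{-2/3}L$ and $\tilde x=x-(0,\bar B_S^\dagger w_S)$, where $S=S_K$.

In the second case, $B\tilde x$ vanishes on $S$, and $\|\tilde x-x\|\lesssim\log^{-4}L$ by (F1) and (F2). The rows of $\bar B$ outside $S$ are independent of $\tilde x$, so $\|B\tilde x\|_\infty\le\sqrt K+1$ w.h.p. In both cases,

$$PK=o(\eta^2M),\qquad\eta K^2R\to0,\qquad\eta K^4(1+\|B\tilde x\|_\infty)^2\to0.\tag{20}$$

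By (F3), the two hypotheses of Lemma 3 hold with $n=L-1$ and $b=(1\pm C\eta)\nu_v$, uniformly in $v$. Condition on $(z,B)$ and apply the lemma on the net (F4), chosen so that no $q_m$ vanishes. By (19), the optimal $t$ satisfies $\|t\|\lesssim\|e\|$. Thus $V$, like $\bar V$, changes by $O(M\exp(-K))$ between neighboring pairs. We conclude that w.h.p.

$$|V(v,zBd)-\bar V(v,zBd)|\lesssim\eta M\|d\|^2\quad\text{for all }d\text{ and }\tfrac12\le\|v\|\le2.\tag{21}$$

This approximation can be differentiated. Suppose $\varphi$ is holomorphic and $O(1)$ on $|\tau|\le\varrho$, and is $O(\eta)$ for real $\tau$. Its Taylor polynomial of degree $K$ is then $O(\eta)$ on $[-\varrho/2,\varrho/2]$. Markov's polynomial inequality gives

$$|\varphi^{(k)}(0)|\lesssim\eta(K^2/\varrho)^k,\qquad k=1,2.\tag{22}$$

Along a line $v+\tau x'$, with $\|v\|=1+o(1)$ and $\|x'\|\le2$, we may take $\varrho=c/(1+\|Bx'\|_\infty)$. To check this, write $V=e^\top e-e^\top Z(Z^\top Z)^{-1}Z^\top e$ with $Z=\mathrm{diag}(q+\tau Bx')\bar A$. By (19), the perturbation of $Z\delta$ is at most a small fraction of $\|q\bar A\delta\|$. So $V$ extends holomorphically, with bound $C\|e\|^2$. The same follows for $\bar V$ from its formula.

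### B. Localization

Take a second-order critical point with $\|v\|=1$. Then $(\alpha,v)$ is second-order critical for $F(\alpha,v)=V(v,zB(\alpha v-x))$. Put $\beta=\langle v,x\rangle/\|v\|$. By (21) and (F3), uniformly for $\frac12\le\|v\|\le2$,

$$\frac{F(\alpha,v)}M=(1-\gamma)(1-\beta^2)+\frac\gamma\nu(\alpha\|v\|-\beta)^2+O\big(\eta(1+\alpha^2)\big).$$

The main term is $\mathbb E[z_1^2(\alpha q_1-w_1)^2/(1+\nu_vq_1^2)]$. Since $F\le\|y\|^2$ at our point, $\alpha$ is bounded.

By (20) and (22), the first two derivatives of the error term are $o(1)$ along $(1,0)$, $(0,\tilde x)$ and $(1,\tilde x)$. The first direction gives $\alpha-\beta=o(1)$. The second then gives $\beta(1-\beta^2)=o(1)$. If $\beta=o(1)$, the second derivative of $F/M$ along the third direction is $-2(1-\gamma)+o(1)$, which is impossible. Hence $\beta^2=1-o(1)$ and $\|d\|=o(1)$.

### C. Exact recovery

Rescale so that $\alpha=1$. Holding $e$ fixed, the derivative of $V(v+\tau x,e)$ at zero is $2\langle r,wt\rangle$. Thus (6) reads $V-\frac12\partial_\tau V=0$.

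By (20)–(22), we may replace $V$ by $\bar V$ at a cost of $o(M)\|d\|^2$. Differentiating $\bar V$ and using $\langle v,x\rangle/\|v\|^2=1+o(1)$ gives

$$\sum_mz_m^2s_m^2\chi_m=o(M)\|d\|^2,\qquad\chi=\frac{1+\nu_vqw}{(1+\nu_vq^2)^2}.\tag{23}$$

Fix a large constant $j$. Let $o_j(1)$ denote a quantity whose upper limit tends to zero as $j\to\infty$.

Outside $S_j$, the factor $\chi_m$ is bounded. It equals $(1+\nu w_m^2)^{-1}+o(1)$ unless $|s_m|>\|d\|^{1/2}$. There are $o(M)$ such exceptions, and by (F2) they contribute $o(M)\|d\|^2$. Since $P=o(M)$, the matrix

$$\frac1M\sum_{m\notin S_j}\frac{z_m^2}{1+\nu w_m^2}\,b_mb_m^\top$$

is within $o(1)$ of its mean in operator norm. That mean is $\mathrm{diag}(\gamma/\nu,1-\gamma,\dots,1-\gamma)+o_j(1)$.

On $S_j$, use $|\tau|/(1+\tau^2)^2\le3\sqrt3/16$ and $z^2|w|\le2\rho^{3/2}/(3\sqrt3)$. Together they give $z^2\chi\ge-\sqrt{\nu_v}\,\rho^{3/2}/8$. By (F2),

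$$\|\rho^{3/4}Bd\|_{S_j}\le R^{3/2}\sqrt P\,\|\bar d\|+o_j(1)\sqrt M\|d\|.$$

Substituting these bounds in (23) yields

$$\frac L\nu\,d_1^2+\Big(M-L-\frac{\sqrt\nu\,PR^3}8\Big)\|\bar d\|^2\le o_j(1)\,M\|d\|^2.$$

By (18), both coefficients on the left are at least $cM$. For large $j$ this forces $d=0$, and (19) gives $\delta=0$. Theorem 1(a) is proved. ■

## V. Spurious Minima Below the Threshold

Assume the hypothesis of (b), so that $M\lesssim L\log L$. Put $\nu_1=\nu(\gamma)$ and $\nu_2=P/(M-L)$. In this section, set

$$\theta=\frac{\nu_1^{1/3}}{\nu_1^{1/3}+\nu_2^{1/3}},\qquad\lambda=1-\theta,\qquad\Lambda=\frac{\lambda^2\nu_1\log L}{2\theta}=\frac{\theta^2\nu_2\log L}{2\lambda}.$$

We claim that $\Lambda\ge1+4\varepsilon'$ for a small fixed $\varepsilon'>0$. If $M_\star/L\to\infty$, note that $\Lambda$ increases in $\nu_1\ge L/M$ and in $\nu_2\ge P/M$. Hence $\Lambda\ge M_\star/M$, and $M_\star\sim M_c$. If $M_\star/L$ is bounded, then $\nu_2=o(\nu_1)$, and

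$$\Lambda^3\sim\frac{\nu_1M_\star^3}{L(M-L)^2}\ge(1-\varepsilon)^{-2}.$$

This proves the claim. Since $\nu_1$ and $\nu_2$ are bounded, it also shows that both are $L^{o(1)}$.

Choose an index $m$, as a function of $(z,w)$ only, with

$$\big(z_m^2,\,w_m^2\big)=(1-\varepsilon'+o(1))\,\tfrac23\log L\,\big(1+\theta,\ 1+\lambda\big),\tag{24}$$

where the $o(1)$ may differ between coordinates. Each index lands in a unit square around the required $(z_m,w_m)$ with probability $L^{-1+\varepsilon'+o(1)}$. Hence such an index exists w.h.p.

### A. The remaining measurements

Work on the slice $\alpha=1$, with coordinates $\zeta=(\delta,d)$. Let $J$ have rows $(w_k\bar a_k^\top,z_kb_k^\top)$ for $k\ne m$. The residual on those rows is $J\zeta+ts$. Put $H=J^\top J$. Let $\hat\nu_1$ and $\hat\nu_2$ be the traces of the $\delta$ block and the $\bar d$ block of $H^{-1}$.

**Lemma 4** *W.h.p. the least eigenvalue of $H$ is at least $cM$, and $(1-o(1))\nu_i\le\hat\nu_i\le C$ for $i=1,2$.*

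*Proof:* Keep the rows with $|z_k|,|w_k|\in[c_0,1/c_0]$. For small $c_0$, their number $M'$ is at least $\max\{M/2,(1+\varepsilon/2)(L+P)\}$. They form a matrix $J'$ of norm $O(\sqrt M)$.

Let $\|\zeta\|=1$. If $\|(\delta,\bar d)\|$ is below a small constant, the column $y$ dominates and $\|J'\zeta\|\gtrsim\sqrt M$. Otherwise, given $(z,w)$, the entries of $J'\zeta$ are independent Gaussians with variances bounded below. Thus $\mathbb P(\|J'\zeta\|\le2\sigma\sqrt M)\le(C\sigma)^{M'}$. A net of size $(C/\sigma)^{L+P}$, for small fixed $\sigma$, proves the eigenvalue bound. The upper bounds on $\hat\nu_i$ follow.

Restoring row $m$, or deleting other coordinates, can only decrease a diagonal block of the inverse. So $\hat\nu_1\ge\mathrm{tr}\,H_0^{-1}$, where $H_0=\bar A^\top\mathrm{diag}(w^2)\bar A$. If $\gamma\to0$, this trace is at least $(L-1)^2/\mathrm{tr}\,H_0\sim\gamma\sim\nu_1$. Otherwise, use the identity

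$$L-1=\sum_k\frac{w_k^2\tau_k}{1+w_k^2\tau_k},\qquad\tau_k=\bar a_k^\top(H_0-w_k^2\bar a_k\bar a_k^\top)^{-1}\bar a_k.$$

These inverses have norm $O(1/M)$, by the argument for (19). Concentration of Gaussian quadratic forms gives $\tau_k=\mathrm{tr}\,H_0^{-1}+o(1)$ uniformly in $k$. The definition of $\nu$ then gives $\mathrm{tr}\,H_0^{-1}\sim\nu_1$.

Finally, let $\Pi$ project onto the orthogonal complement of the range of $\mathrm{diag}(w)\bar A$. Put $\Sigma=\bar B^\top\mathrm{diag}(z)\,\Pi\,\mathrm{diag}(z)\bar B$. By the Schur complement formula,

$$\hat\nu_2\ge\mathrm{tr}\,\Sigma^{-1}\ge(P-1)^2/\mathrm{tr}\,\Sigma.$$

Since $\Pi$, $z$ and $\bar B$ are independent and $P\to\infty$, Chebyshev's inequality gives $\mathrm{tr}\,\Sigma\sim P(M-L)$. ■

### B. Reduction to two variables

Let $U$ have columns $(\bar a_m,0)$ and $(0,b_m)$, so that $U^\top\zeta=(t_m,s_m)$. The vectors $\bar a_m,\bar b_m$ are independent of $H$ and of the other rows. By Lemma 4 and Gaussian concentration,

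$$G:=U^\top H^{-1}U=\mathrm{diag}(\hat\nu_1,\hat\nu_2)+O(L^{-1/2+o(1)}).$$

Split $\zeta=\zeta'+\zeta''$, where $\zeta'=H^{-1}UG^{-1}U^\top\zeta$. Then $U^\top\zeta''=0$ and

$$\|J\zeta\|^2=(t_m,s_m)\,G^{-1}(t_m,s_m)^\top+\|J\zeta''\|^2.$$

Suppose that $|t_m|,|s_m|\le L^{o(1)}$ and $\|J\zeta''\|\le\tau:=L^{-1/5}$. Consider the rows $k\ne m$. By the same independence, $J\zeta'$ and the contributions of $\zeta'$ to $t$ and $s$ have all entries at most $L^{-1/2+o(1)}$. The contributions of $\zeta''$ have norm $O(\tau)$. On these rows, therefore,

$$\|ts\|_1\le L^{o(1)},\qquad\|ts\|\le L^{-1/2+o(1)}+O(\tau^2).$$

Use the first bound against $J\zeta'$ and the second against $J\zeta''$. This gives $\|J\zeta+ts\|^2=\|J\zeta\|^2+o(\tau^2)$.

We now reverse the signs of both factors of measurement $m$, writing

$$z_m+t_m=-z_mX,\qquad w_m+s_m=-w_mY.$$

With $k_1=\hat\nu_1w_m^2$ and $k_2=\hat\nu_2z_m^2$, we obtain, uniformly in the above range,

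$$2Mf=y_m^2\,\Phi(X,Y)+\|J\zeta''\|^2+o(\tau^2),\tag{25}$$

$$\Phi(X,Y)=(XY-1)^2+\frac{(X+1)^2}{k_1}+\frac{(Y+1)^2}{k_2}.$$

### C. The barrier

Let $X_0=\theta/(2\lambda)$ and $Y_0=\lambda/(2\theta)$, so that $X_0Y_0=\frac14$. Lemma 4, (24) and $\Lambda\ge1+4\varepsilon'$ give

$$k_1\ge(1+\varepsilon')\tfrac{16}3X_0(X_0+1),\qquad k_2\ge(1+\varepsilon')\tfrac{16}3Y_0(Y_0+1).$$

Let $\Phi_{\min}$ be the minimum of $\Phi$ on $\mathcal R=\{X,Y>0,\ XY\ge\frac14\}$. Every boundary point of $\mathcal R$ has $X\le X_0$ or $Y\le Y_0$. In the first case,

$$X\partial_X\Phi=-\frac38+\frac{2X(X+1)}{k_1}\le-\frac{3\varepsilon'}{8(1+\varepsilon')},\qquad X^2\partial_X^2\Phi\le\frac12.$$

Since $\Phi$ is quadratic in $X$, multiplying $X$ by $1+\varepsilon'/2$ lowers $\Phi$ by a fixed positive amount, while staying in $\mathcal R$. The second case is symmetric. Thus $\Phi\ge\Phi_{\min}+c$ on the boundary of $\mathcal R$.

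Consider the compact set

$$\{\zeta:\ (X,Y)\in\mathcal R,\ \ \Phi\le\Phi_{\min}+1,\ \ \|J\zeta''\|\le\tau\}.$$

Since $\Phi_{\min}\le\Phi(X_0,Y_0)\le L^{o(1)}$, we have $X,Y\le L^{o(1)}$ on this set, so (25) applies. The minimum of $2Mf$ over the set is $y_m^2\Phi_{\min}+o(\tau^2)$. On its boundary, $2Mf\ge y_m^2\Phi_{\min}+\tau^2/2$.

The minimum is therefore attained in the interior. It is a local minimum on the slice $\alpha=1$, and by scale invariance it is a local minimum of $f$. Its value is positive, because $y_m^2\Phi_{\min}\ge z_m^2/\hat\nu_1\ge1$. This proves Theorem 1(b). ■

**Remark 2** This minimizer lies within $L^{-1/2+o(1)}$ of the solution, so it obstructs exact recovery rather than approximate recovery. The lower bound concerns the cost (2). It does not say that a particular initialization will be trapped.

## VI. Conclusions

For real, noiseless bilinear equations with independent Gaussian data, the least-squares cost becomes free of spurious minima at the threshold (4). With equal lengths, this costs a logarithmic factor over the number of unknowns. When the ratio of the lengths grows faster than $\log^{3/2}L$, it costs asymptotically nothing. The corresponding thresholds for correlated measurement vectors and for complex data are not addressed here.

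## References

[1] A. G. Marques, G. Mateos, and Y. C. Eldar, "SIGIBE: Solving random bilinear equations via gradient descent with spectral initialization," in *Proc. EUSIPCO*, 2016.

[2] T. T. Cai and A. Zhang, "ROP: Matrix recovery via rank-one projections," *Ann. Statist.*, vol. 43, no. 1, 2015.

[3] K. A. Chandrasekher, M. Lou, and A. Pananjady, "Alternating minimization for generalized rank one matrix sensing: Sharp predictions from a random initialization," *arXiv:2207.09660*, 2022.

[4] A. D. McRae, "Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements," *arXiv:2609.06146*, 2026.

[5] J. Sun, Q. Qu, and J. Wright, "A geometric analysis of phase retrieval," *Found. Comput. Math.*, vol. 18, 2018.

[6] J.-F. Cai, M. Huang, D. Li, and Y. Wang, "Nearly optimal bounds for the global geometric landscape of phase retrieval," *arXiv:2204.09416*, 2022.

[7] K. Liu, Z. Wang, and L. Wu, "The local landscape of phase retrieval under limited samples," *arXiv:2311.15221*, 2023.

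[8] M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney, "Precise expressions for random projections: Low-rank approximation and randomized Newton," in *Proc. NeurIPS*, 2020.

[9] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. COLT*, 2015.

[10] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, 2005.

[11] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

[12] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001.

[13] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

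[14] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[15] P.-Å. Wedin, "Perturbation theory for pseudo-inverses," *BIT*, vol. 13, 1973.
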